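# A short correctness proof for learning real-time automata

Claude

*Autonomous unpublished manuscript*

**Abstract** An, Wang, Zhan, Zhan and Zhang gave an active learning algorithm for deterministic real-time automata and stated that it terminates with a minimal canonical automaton. We give a short proof based on one observation: every counterexample takes a step of the target automaton that no row label of the observation table has taken. The statement needs a qualification, since an adversarial teacher can keep the algorithm running forever on a three-state target. We prove that the unmodified algorithm succeeds exactly when the delays in the counterexamples stay bounded, and that it succeeds almost surely on random counterexamples. With one additional operation on counterexamples, it succeeds against every teacher.

**Keywords** automaton learning, active learning, real-time automata, termination

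## 1 Introduction

Angluin's algorithm $L^*$ [1] identifies a regular language by asking a teacher membership and equivalence queries. It terminates because each counterexample forces a new state into the hypothesis, and no hypothesis is larger than the minimal automaton.

For timed systems this argument is not enough, since a counterexample may only move the boundary of a guard. An et al. [2] considered real-time automata [3], whose guards constrain the delay since the previous action. Their main theorem [2, Theorem 4] states that their algorithm terminates and returns a minimal canonical real-time automaton (CRTA) for the target language. Termination is justified there by an analogy with a product of two $L^*$ processes.

In this paper we measure progress in the target automaton, which stays fixed while the hypotheses change. A *step* of the target is a state together with a timed action. The hypothesis imitates every step taken by a row label of the table, so a counterexample must take a new step. The algorithm rounds all delays to a discrete grid, and only finitely many grid steps have a delay below a given bound. This is the whole argument for bounded delays.

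Unbounded delays need care. The teacher of [2] selects counterexamples "randomly", with no distribution specified. If this means an arbitrary choice, **the theorem is false as stated** (Proposition 1). Theorem 1 proves its conclusion, for every target and in both continuous and discrete time, in three forms:

- for the unmodified algorithm whenever the delays in the counterexamples are bounded, a condition that is also necessary;
- for every teacher, if the learner lowers the delays of each counterexample before using it;
- for the unmodified algorithm with probability one, if the teacher is random in the sense of Definition 4.

**Related work.** The algorithm of [2] adapts that of Drews and D'Antoni [4] for symbolic automata. The analysis in [4] proves that the hypothesis agrees with all table entries, using a condition called evidence-closedness, and describes the teacher by generators of samples. Irie et al. [5] refine that analysis through a finite set of essential input characters. For timed models, An et al. use pairs of a target location and a clock region to analyze a learner for one-clock automata [6], and a Myhill–Nerode theorem to learn nondeterministic real-time automata [7]. Kinoshita and Waga [8] prove termination against every teacher for a different learner, which produces alternating real-time automata. They combine agreement with the table, a bound on the constants of hypotheses, and two kinds of progress. Our count has one kind of progress and needs only an induction along a single word. It uses no generators, no intermediate finite automaton, and no agreement with the table outside its first column.

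Several ingredients come from earlier work. Samples that exercise the transitions of the target appear in Angluin's note [9], and mapping observations into the hidden automaton is standard; see, e.g., [10]. Lowering imitates the minimal counterexamples of Mens and Maler [11], whose distinction between a new state and a new boundary also underlies Section 4. Boundaries are located by bisection in [12]. Counterexamples drawn from a fixed distribution were studied by Angluin and Dohrn [13]. None of the cited results is assumed in our proofs.

**Structure.** Section 2 recalls the automata and the algorithm. Section 3 gives the proof, followed by the nonterminating example. Section 4 bounds the number of equivalence queries, and Section 5 concludes.

## 2 Preliminaries

Let $\Sigma$ be an alphabet of $k$ letters. The time domain $\mathbb T$ is $\mathbb R_{\ge0}$ or $\mathbb N$. A *timed action* is a pair $x=(\sigma,\tau)\in\Sigma\times\mathbb T$, where $\tau$ is its *delay*. A *word* is a finite sequence of timed actions, and $\epsilon$ is the empty word.

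### 2.1 Real-time automata

**Definition 1** (CRTA). A CRTA consists of a finite set $Q$ of states, an initial state $q_0$, a set of accepting states, and a total transition function $\delta:Q\times(\Sigma\times\mathbb T)\to Q$. Each guard $\{\tau\mid\delta(p,(\sigma,\tau))=p'\}$ must be a finite union of intervals with endpoints in $\mathbb N\cup\{\infty\}$.

A deterministic real-time automaton (DRTA) may have a partial $\delta$. Adding a rejecting sink makes it a CRTA with the same language.

Throughout, $\mathcal L$ is the language of a DRTA, and $\mathbb A$ is a CRTA for $\mathcal L$ with the least possible number $n$ of states. The symbols $Q,q_0,\delta$ refer to $\mathbb A$, and $\mathbb A(u)$ is the state reached on the word $u$. Let $K\in\mathbb N$ bound the finite endpoints of its guards, so that $\mathbb A$ treats all delays above $K$ alike.

Fix $\theta\in(0,1)$. The *refinement function* $g$ fixes the integers and sends every other $\tau$ to $\lfloor\tau\rfloor+\theta$. We call $g(\mathbb T)$ the *grid*. It has at most $2B+1$ points in $[0,B]$ for $B\in\mathbb N$, and each positive grid point $\tau$ has a predecessor $\tau^-$. A word is *refined* if its delays lie on the grid. No guard separates $\tau$ from $g(\tau)$, so applying $g$ to the delays of a word does not change the states it visits in any CRTA.

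### 2.2 The learning algorithm

A membership query asks whether a word is in $\mathcal L$. An equivalence query submits a CRTA. The teacher either confirms that it recognizes $\mathcal L$ or returns a *counterexample*, that is, a word it misclassifies.

**Definition 2** (Observation table). A table consists of disjoint finite sets $S,R$ of refined words, whose union is denoted by $P$, and a finite set $E$ of refined words. The vector $\mathrm{row}(u)\in\{+,-\}^E$ records, for each $e\in E$, whether $ue\in\mathcal L$. The rows of the words in $P$ are filled by membership queries.

The table is *prepared* if it is *reduced*, meaning that the words of $S$ have distinct rows, and satisfies the four conditions below. Each comes with a repair. Words already in $P$ are never added again.

1. *Closed:* every $r\in R$ has the row of a word in $S$. Otherwise, move a violating $r$ to $S$ and add $r(\sigma,0)$ to $R$ for all $\sigma$.
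2. *Consistent:* if $u,v,ux,vx\in P$ for a timed action $x$ and $\mathrm{row}(u)=\mathrm{row}(v)$, then $\mathrm{row}(ux)=\mathrm{row}(vx)$. Otherwise, take a column $e$ where the last two rows differ and add $xe$ to $E$.
3. *Evidence-closed:* $S\cdot E\subseteq P$. Otherwise, add the missing words to $R$.
4. *Prefix-closed:* $P$ contains all prefixes of its words. Otherwise, add the missing prefixes to $R$.

**Definition 3** (Hypothesis). The hypothesis $\mathcal H$ of a prepared table has the states $\mathrm{row}(s)$ for $s\in S$. It starts in $\mathrm{row}(\epsilon)$, and a state is accepting if its $\epsilon$-entry is $+$. For a state $q$ and a letter $\sigma$, put
$$\Psi_{q,\sigma}=\{t\mid u(\sigma,t)\in P\text{ for some }u\text{ with }\mathrm{row}(u)=q\}.$$
Given $\tau$, let $t$ be the largest element of $\Psi_{q,\sigma}$ with $t\le g(\tau)$, let $u$ witness $t\in\Psi_{q,\sigma}$, and set
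$$\delta_{\mathcal H}(q,(\sigma,\tau))=\mathrm{row}(u(\sigma,t)).\tag{1}$$

The algorithm keeps $s(\sigma,0)$ in $P$ for all $s\in S$, so $t$ exists. The right side of (1) is a state by closedness, and it is independent of $u$ by consistency. It depends on $\tau$ only through $g(\tau)$ and is constant for large $\tau$. Hence $\mathcal H$ is a CRTA.

This is exactly the hypothesis of [2]. Indeed, for $\Psi_{q,\sigma}=\{t_0<\dots<t_r\}$ and $t_{r+1}=\infty$, the partition functions of [2, Definitions 7 and 8] assign to $t_i$ the interval $\{\tau\mid t_i\le g(\tau)<t_{i+1}\}$.

**Algorithm 1** ([2, Algorithm 2]).

1. Set $S=E=\{\epsilon\}$ and $R=\{(\sigma,0)\mid\sigma\in\Sigma\}$.
2. While the table is not prepared, make a pass through the four conditions in order, applying the repair of each one that fails.
3. Submit $\mathcal H$. If the teacher confirms it, return it.
4. Refine the counterexample by $g$. *Insert* it by adding all its prefixes to $R$, and go to line 2.

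## 3 Correctness and termination

For $p\in Q$, let $\rho(p)\in\{+,-\}^E$ record which words of the current set $E$ are accepted by $\mathbb A$ from $p$. For every word $u$,
$$\mathrm{row}(u)=\rho(\mathbb A(u)).\tag{2}$$

### 3.1 Table preparation

**Lemma 1.** Each of $S$ and $E$ grows at most $n-1$ times. Every hypothesis has at most $n$ states, and line 2 always ends.

*Proof.* A word enters $S$ only with a new row, and adding columns keeps distinct rows distinct. So the table is always reduced, and $|S|\le n$ by (2). A new column separates two rows that were equal, so it increases $|\rho(Q)|$, which lies between $1$ and $n$. Each pass of line 2 leaves the table evidence-closed and prefix-closed. If another pass is needed, it therefore enlarges $S$ or $E$. ∎

### 3.2 Counterexample processing

A *step* is a pair $(p,x)$ of a state of $\mathbb A$ and a timed action. A word *takes* this step if it has a prefix $ux$ with $\mathbb A(u)=p$. The hypothesis *follows* it if $\rho(p)$ is a state of $\mathcal H$ and
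$$\delta_{\mathcal H}(\rho(p),x)=\rho(\delta(p,x)).$$

**Lemma 2.** The hypothesis follows every step taken by a word of $P$. Every counterexample takes a step that the hypothesis does not follow.

*Proof.* If $ux$ is a prefix of a word of $P$, then $u,ux\in P$, and (1) gives $\delta_{\mathcal H}(\mathrm{row}(u),x)=\mathrm{row}(ux)$. By (2), this is the first claim. For the second, suppose that $\mathcal H$ follows all steps taken by $w$. It starts in $\rho(q_0)$, so by induction along $w$ it ends in $\rho(\mathbb A(w))=\mathrm{row}(w)$. This state is accepting exactly when $w\in\mathcal L$. ∎

The *fault* of an inserted counterexample is its first step that the refuted hypothesis does not follow. The counterexample stays in $P$, so all later hypotheses follow this step. Therefore:

$$\text{The faults of the counterexamples in a run are pairwise distinct.}\tag{3}$$

### 3.3 The main theorem

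**Definition 4** (Random teacher). A teacher is *random* if every refined word $w$ has a constant $\pi(w)>0$ with the following property. Whatever the history, if $w$ is a counterexample to the current hypothesis, then the teacher's answer refines to $w$ with probability at least $\pi(w)$.

For example, fix any distribution on words that gives positive mass to each class $g^{-1}(w)$, and condition it on the set of counterexamples. One may also draw a positive and a negative counterexample in this way and toss a coin between them, in the manner of [2, Algorithm 1].

**Definition 5** (Lowering). To *lower* a refined counterexample, treat its delays from left to right. While the current delay $\tau$ is positive and replacing it by $\tau^-$ leaves a counterexample, make this replacement.

Lowering takes finitely many membership queries and yields a refined counterexample. So Lemmas 1 and 2 and statement (3) also hold when the learner lowers each counterexample before inserting it.

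**Theorem 1.** Let $\mathcal L$ be recognized by a DRTA, in continuous or discrete time. Algorithm 1 terminates and returns a minimal CRTA for $\mathcal L$

- **(a)** in exactly those runs in which the delays of the counterexamples are bounded;
- **(b)** against every teacher, if counterexamples are lowered before insertion;
- **(c)** with probability one against every random teacher.

The learner need not know $n$, $K$, or the bound in (a).

*Proof.* A returned hypothesis recognizes $\mathcal L$ and has at most $n$ states, so it is minimal. By Lemma 1, it remains to show that there are finitely many counterexamples.

(a) If the delays are at most $B\in\mathbb N$, there are at most $kn(2B+1)$ possible faults. By (3), this bounds the number of counterexamples. Conversely, a finite run contains finitely many delays.

(b) Suppose that all delays inserted so far are at most $K+1$. Repairs introduce no new delay other than $0$, so both $\mathcal H$ and $\mathbb A$ treat all delays from $K+1$ upward alike. Lowering thus brings every delay of the next counterexample to at most $K+1$. By induction, the count in (a) applies with $B=K+1$.

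(c) Since $\mathbb A$ is minimal, each state $p$ is reached by some refined word $u_p$, and any two states $p\ne p'$ are distinguished by some refined word $e_{pp'}=e_{p'p}$. Otherwise we could delete a state or merge two.

A fixed refined word $w$ is passed over as a counterexample $j$ times with probability at most $(1-\pi(w))^j$. Once inserted, it is never misclassified again, by Lemma 2. So, almost surely, each of the finitely many words $u_pe_{pp'}$ is misclassified only finitely often.

Suppose that such a run is infinite. From some round on, the words $u_p$ lead to $n$ different states of $\mathcal H$, so $\rho$ is injective. By (3), the subsequent faults include some $(p,(\sigma,\tau))$ and a later $(p,(\sigma,\tau'))$ with $K<\tau<\tau'$. In the round of the later fault we have $\tau\in\Psi_{\rho(p),\sigma}$. Thus (1) evaluates $\delta_{\mathcal H}(\rho(p),(\sigma,\tau'))$ at a word $u(\sigma,t)$ with $t\ge\tau>K$ and $\mathrm{row}(u)=\rho(p)$. Injectivity gives $\mathbb A(u)=p$, and hence
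$$\delta_{\mathcal H}(\rho(p),(\sigma,\tau'))=\rho(\delta(p,(\sigma,t)))=\rho(\delta(p,(\sigma,\tau'))).$$
So $\mathcal H$ follows the later fault, a contradiction. ∎

### 3.4 Illustrative example

The following example shows that some restriction on the teacher, or some change to the algorithm, is unavoidable.

**Proposition 1.** Let $\Sigma=\{a\}$, and let $\mathcal L$ consist of all words of length at least two, so that $n=3$. In both time semantics, Algorithm 1 has an infinite run on $\mathcal L$.

*Proof.* Put
$$C=\{(a,j)\mid j\text{ even}\}\cup\{(a,0)(a,j)\mid j\text{ odd}\},$$
and suppose that the teacher has so far returned only words of $C$.

As long as $E=\{\epsilon\}$, the set $S$ consists of $\epsilon$ and at most one word $s\in C\cap\mathcal L$. Every word of $P$ is then $\epsilon$, a member of $C$, or $s(a,0)$. Among the words with row $+$, only $s$ has an extension in $P$. Among those with row $-$, only $\epsilon$ and $(a,0)$ can have one. The one-action extensions of $\epsilon$ use even delays, while those of $(a,0)$ use odd delays. So no inconsistency arises, and $E$ never grows.

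The hypothesis loops on $(a,0)$ at its initial state and treats all large delays alike. For large even $j$, it therefore gives the same verdict on $(a,j)\notin\mathcal L$ and on $(a,0)(a,j+1)\in\mathcal L$. One of these words is a counterexample in $C$, so the teacher can continue forever. ∎

One such run has the counterexamples
$$(a,0)(a,1),\quad(a,2),\quad(a,0)(a,3),\quad(a,4),\quad\dots$$
The learner never separates $\epsilon$ from $(a,0)$, and explains each error by splitting a guard. The proof allows any choice of counterexamples within $C$, including a probabilistic one. Hence the requirement $\pi(w)>0$ in Definition 4 cannot simply be dropped.

## 4 Complexity

Suppose that for each $p$ and $\sigma$, the time domain splits into at most $m$ intervals on which $\delta(p,(\sigma,\cdot))$ is constant. A bound of $O(kmn)$ equivalence queries is stated in [2, Section 4]. Proposition 1 refutes it for the unmodified algorithm with an arbitrary teacher. With lowering, it follows from (3).

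**Theorem 2.** With lowering, Algorithm 1 asks at most $kmn+n$ equivalence queries against every teacher.

*Proof.* Let $(p,x)$, with $x=(\sigma,\tau)$, be the fault of a lowered counterexample, taken after the prefix $u$. All earlier steps are followed, so $u$ leads $\mathcal H$ to $\rho(p)$. When lowering stopped at $\tau$, the prefix $u$ was already final. Hence either $\tau=0$, or replacing $\tau$ by $\tau^-$ changes the successor of $p$ in $\mathbb A$, or it changes the successor of $\rho(p)$ in $\mathcal H$.

In the first two cases, $\tau$ is the least grid point of one of the intervals for $p$ and $\sigma$. By (3), this happens at most $kmn$ times.

In the third case, $\tau\in\Psi_{\rho(p),\sigma}$. So some $vx\in P$ has $\mathrm{row}(v)=\mathrm{row}(u)$, and
$$\mathrm{row}(vx)=\delta_{\mathcal H}(\rho(p),x)\ne\rho(\delta(p,x))=\mathrm{row}(ux).$$
Inserting the counterexample makes the table inconsistent, so $E$ grows. By Lemma 1, this happens at most $n-1$ times. One more query confirms the final hypothesis. ∎

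The proofs use only the stopping condition of lowering: the delay is $0$, or its predecessor does not give a counterexample. Bisection on the grid finds such a delay with $O(\log(\tau+2))$ membership queries, where $\tau$ is the original delay. If the teacher returns the lexicographically least among the shortest refined counterexamples, lowering changes nothing, and Theorem 2 holds for the unmodified algorithm. We do not claim the membership query bound of [2], which does not account for the lengths of counterexamples.

## 5 Conclusion

The learner of An et al. makes progress because every counterexample takes a new step of the target automaton. This gives termination with a minimal CRTA for bounded counterexamples, and almost sure termination for random ones. Against an unrestricted teacher the original algorithm can diverge. Lowering the counterexamples restores both the theorem and the bound of $O(kmn)$ equivalence queries.

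## References

1. Angluin D. Learning regular sets from queries and counterexamples. Inf Comput, 1987, 75: 87–106
2. An J, Wang L T, Zhan B H, et al. Learning real-time automata. Sci China Inf Sci, 2021, 64: 192103
3. Dima C. Real-time automata. J Autom Lang Comb, 2001, 6: 3–23
4. Drews S, D'Antoni L. Learning symbolic automata. In: Proceedings of TACAS, 2017. 173–189
5. Irie K, Waga M, Suenaga K. Active learning of symbolic Mealy automata. In: Proceedings of ICTAC, 2025. ArXiv: 2509.14694
6. An J, Chen M S, Zhan B H, et al. Learning one-clock timed automata. In: Proceedings of TACAS, 2020. ArXiv: 1910.10680
7. An J, Zhan B H, Zhan N J, et al. Learning nondeterministic real-time automata. ACM Trans Embed Comput Syst, 2021, 20(5s)
8. Kinoshita K, Waga M. Learning alternating real-time automata. In: Proceedings of QEST+FORMATS, 2026. ArXiv: 2606.19822
9. Angluin D. A note on the number of queries needed to identify regular languages. Inf Control, 1981, 51: 76–87
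10. Vaandrager F, Garhewal B, Rot J, et al. A new approach for active automata learning based on apartness. In: Proceedings of TACAS, 2022. ArXiv: 2107.05419
11. Mens I E, Maler O. Learning regular languages over large ordered alphabets. Log Methods Comput Sci, 2015, 11(3:13): 1–22
12. Maler O, Mens I E. A generic algorithm for learning symbolic automata from membership queries. In: Models, Algorithms, Logics and Tools. Springer, 2017
13. Angluin D, Dohrn T. The power of random counterexamples. In: Proceedings of ALT, 2017
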